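\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{\textbf{Joint Binary-Continuous Fractional Programming:\\ A Short Proof of the Performance Guarantee}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham, Duong, Mai, Ta and H\`a approximate a sum-of-ratios program in binary and continuous variables by a mixed-integer convex program. Their main theorem bounds the resulting loss by an explicit quantity of order $\epsilon+1/K$, where $K$ is the number of grid cells per variable and $\epsilon$ is the error of a piecewise linear approximation (PWLA) of the exponential. We give a simpler proof. Instead of eliminating the logarithmic variables and estimating the objective that results, we compare the computed solution with one explicit feasible point. Our bound holds for every $K$, and it is at most half of the original one wherever the original argument applies. An example shows that the original formula can fail on very coarse grids.
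\end{abstract}

\noindent\textbf{Notation:} Vectors and matrices are set in bold, and $[m]=\{1,\ldots,m\}$. The indices $t$, $i$ and $k$ range over $[T]$, $[m]$ and $[K]$.

\section{Introduction}
This paper concerns the sum-of-ratios program
\begin{equation}\label{prob:SoR}\tag{\sf SoR}
\max_{(\by,\bx)\in\cZ}\left\{f(\by,\bx)=\sum_{t\in[T]}
\frac{a_t+\sum_{i\in[m]}y_i g^t_i(x_i)}{b_t+\sum_{i\in[m]}y_i h^t_i(x_i)}\right\},
\end{equation}
where $\cZ$ is a nonempty subset of $\{0,1\}^m\times\prod_i[l_i,u_i]$ defined by linear inequalities, $l_i<u_i$, and the functions $g^t_i,h^t_i$ are Lipschitz. Such programs model facility location and product pricing under logit demand. \citet{Pham} replace \eqref{prob:SoR} by a mixed-integer convex program, and their Theorem~2 bounds the optimality gap of its solutions. Our aim is to reach that theorem more directly.

\medskip\noindent\textbf{The existing proof.}
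\citet{Pham} pass to an equivalent discretized model (their Proposition~1) and prove that the PWLA of the exponential is increasing and invertible (their Theorem~1(i)). They use the inverse, and the tightness of the constraints at an optimum, to eliminate the logarithmic variables. This produces a surrogate objective with three error terms per ratio. They bound these terms, enclose the true and surrogate objectives between two further sums of ratios (their Lemmas~1 and~2), and finally compare the minimizers of the two objectives.

\medskip\noindent\textbf{Error bounds for PWLA.}
Deriving a guarantee from a uniform approximation of the objective is classical \citep{Geoffrion}. For objectives arising from choice models, related bounds are given by \citet{Bose}, \citet{Shao} and \citet{PhamMai}. The closest work is another version of the source preprint \citep{PhamAlt}, which has no logarithmic variables and no parameter $\epsilon$. Its Lemma~3 identifies the discretization with rounding, its Lemma~2 is a Lipschitz estimate for $f$, and its Theorem~1 deduces an $\cO(1/K)$ guarantee. The rounding observation and the form of our rounding estimate are due to that work; we prove what we need of both.

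\medskip\noindent\textbf{Relaxations and fractional programming.}
Replacing a univariate function by its chords to obtain a relaxation is a standard device of global optimization \citep{Falk,McCormick}. It is equally standard to study a ratio $g/h$ through the difference $g-\lambda h$ \citep{Dinkelbach}. We borrow these ideas, but use no result from the cited papers.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item[(i)] \textbf{A proof without reformulation.} Chords of the exponential lie above its graph. Hence the rounded true optimum, with the \emph{exact} logarithms of its numerators and denominators, is feasible for the approximate program. Comparison with this point replaces the equivalence of models, the inversion of the PWLA, the tightness argument, the surrogate objective and its enclosure. Only the cost of rounding is left, and one identity bounds it.
\item[(ii)] \textbf{A stronger guarantee.} Every ratio in this proof is evaluated at a point of $\cZ$, so no denominator has to be perturbed. The bound therefore needs no condition on $K$, and it improves the original one by a factor of at least two on the range covered by the original proof.
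\end{itemize}

\noindent\textbf{Paper Outline.}
Section~\ref{sec:method} recalls the approximate program and Section~\ref{sec:bounds} states the guarantees. Sections~\ref{sec:app} and~\ref{sec:examples} contain applications and examples, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{appd:proofs}.

\section{The Approximate Program: Log-transformation and PWLA}\label{sec:method}
The construction in this section is that of \citet{Pham}. Write $g^t(\by,\bx)$ and $h^t(\by,\bx)$ for the $t$-th numerator and denominator in \eqref{prob:SoR}, and let $f_t=g^t/h^t$.

\begin{assumption}\label{as:1}
Each $h^t$ is positive on $\cZ$. On $[l_i,u_i]$, the functions $g^t_i$ and $h^t_i$ are Lipschitz with constants $L^{gt}_i$ and $L^{ht}_i$.
\end{assumption}

\begin{assumption}\label{as:2}
If $(\by,\bx)\in\cZ$ and $l_i\le x'_i\le x_i$ for all $i$, then $(\by,\bx')\in\cZ$.
\end{assumption}

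The program {\sf MICP1} of \citet{Pham}, to which their Theorem~2 refers, is formulated under both assumptions.\footnote{Their Assumption~2 is printed with its conclusion among its premises. We use the intended reading, which is Assumption~2 of \citet{PhamAlt}.}

\subsection{Passing to a Minimization Program}
Choose $\alpha>0$ so that every $u^t=\alpha h^t-g^t$ is positive on $\cZ$. Thus $u^t(\by,\bx)=c_t+\sum_i y_iu^t_i(x_i)$, with $c_t=\alpha b_t-a_t$ and $u^t_i=\alpha h^t_i-g^t_i$. Solving \eqref{prob:SoR} amounts to minimizing
\[
\cF=T\alpha-f=\sum_{t}\frac{u^t}{h^t}.
\]
As $\cZ$ is compact, we may fix constants such that, on $\cZ$,
\[
0<L^h_t\le h^t\le U^h_t,\qquad u^t\le U^u_t,\qquad L_t\le\log u^t\le U_t,\qquad |f_t|\le M_t .
\]

\subsection{Discretizing the Continuous Variables}
Let $\Delta_i=(u_i-l_i)/K$. Binary variables $z_{ik}$ select the grid point $\bar x_i(\bz)=l_i+\Delta_i\sum_k z_{ik}$, subject to
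\begin{equation}\label{ctr:grid}
y_i\ge z_{i1}\ge\cdots\ge z_{iK},\qquad 0\le x_i-\bar x_i(\bz)<\Delta_i,\qquad\forall i\in[m].
\end{equation}
The denominator $h^t$ is represented by the affine function
\begin{equation}\label{eq:hhat}
\widehat h^t(\by,\bz)=b_t+\sum_i\Big(y_ih^t_i(l_i)+\sum_k\big[h^t_i(l_i+k\Delta_i)-h^t_i(l_i+(k-1)\Delta_i)\big]z_{ik}\Big),
\end{equation}
and $\widehat u^t(\by,\bz)$ is built in the same way from $c_t$ and the $u^t_i$.

\subsection{The Mixed-integer Convex Program}
Let $\cP_t$ be the piecewise linear interpolant of the exponential on $[L_t,U_t]$, for any breakpoints that keep the error within $\epsilon$. Since the exponential is convex,
\begin{equation}\label{eq:chord}
e^s\le\cP_t(s)\le e^s+\epsilon,\qquad\forall s\in[L_t,U_t].
\end{equation}
The program {\sf MICP1} is
\begin{align}
\min_{\by,\bx,\bz,\bn,\bd}\quad&\sum_t e^{n_t-d_t}\label{prob:MICP}\tag{\sf MICP}\\
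\text{s.t.}\quad&\cP_t(n_t)\ge\widehat u^t(\by,\bz),\quad n_t\in[L_t,U_t],\quad\forall t\in[T],\label{ctr:n}\\
&e^{d_t}\le\widehat h^t(\by,\bz),\quad\forall t\in[T],\label{ctr:d}\\
&\text{Constraints \eqref{ctr:grid}},\quad(\by,\bx)\in\cZ,\quad\bz\in\{0,1\}^{m\times K}.\nonumber
\end{align}

\section{Performance Guarantees}\label{sec:bounds}
The grid enters the bounds through three quantities of order $1/K$:
\[
\epsilon^g_t=\sum_iL^{gt}_i\Delta_i,\qquad
\epsilon^h_t=\sum_iL^{ht}_i\Delta_i,\qquad
\epsilon^u_t=\alpha\epsilon^h_t+\epsilon^g_t .
\]
The last two are those of \citet{Pham}.\footnote{Their Lemma~2 prints $\epsilon^u_t$ without the sum over $i$, leaving $i$ unbound. Its proof takes the value from their Lemma~1, where the sum is present.}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. If $(\widehat\by,\widehat\bx,\widehat\bz,\widehat\bn,\widehat\bd)$ is optimal for \eqref{prob:MICP} and $(\by^*,\bx^*)$ is optimal for \eqref{prob:SoR}, then
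\begin{equation}\label{eq:main}
0\le\cF(\widehat\by,\widehat\bx)-\cF(\by^*,\bx^*)\le\sum_t\frac{\epsilon+2(\epsilon^g_t+M_t\epsilon^h_t)}{L^h_t}.
\end{equation}
\end{theorem}

The bound does not involve the shift $\alpha$. A crude choice of $M_t$ gives the original guarantee.

\begin{corollary}[Theorem~2 of \citealp{Pham}]\label{cor:source}
In the setting of Theorem~\ref{thm:main}, let $W_t=U^u_t\epsilon^h_t+U^h_t(\epsilon+\epsilon^u_t)$. For every $K$, the gap is at most $\sum_t2W_t/(L^h_t)^2$. In particular,
\begin{equation}\label{eq:source}
|\cF(\widehat\by,\widehat\bx)-\cF(\by^*,\bx^*)|\le2\sum_t\left|\frac{2\big(U^u_t\epsilon^h_t+U^h_t(\epsilon+\epsilon^u_t)\big)}{(L^h_t)^2-(\epsilon^h_t)^2}\right|
\end{equation}
whenever the right-hand side is defined and $\epsilon^h_t\le\sqrt3\,L^h_t$ for all $t$. If $\epsilon^h_t<L^h_t$ for all $t$, the leading factor $2$ can be dropped.
\end{corollary}

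\citet{Pham} state \eqref{eq:source} with no condition on $\epsilon^h_t$. Their proof, however, divides by $h^t-\epsilon^h_t$ and then replaces $h^t$ by $L^h_t$, which presupposes $\epsilon^h_t<L^h_t$. Corollary~\ref{cor:source} covers this whole range and more. Section~\ref{sec:examples} shows that \eqref{eq:source} is false without some such condition.

For feasible sets that violate Assumption~\ref{as:2}, \citet{Pham} suggest a variant of \eqref{prob:MICP}. It omits the constraints $y_i\ge z_{i1}$ and has $y_iz_{ik}$ in place of $z_{ik}$ in $\widehat u^t$ and $\widehat h^t$. The same proof handles this variant, provided that the domain of $\cP_t$ covers the rounded points.

\begin{proposition}\label{prop:variant}
Let Assumption~\ref{as:1} hold. Suppose, for all $t$, that $\epsilon^h_t<L^h_t$ and that $e^{L_t}\le u^t(\by,\bar\bx)\le e^{U_t}$ whenever $(\by,\bx)\in\cZ$ and $\bar\bx$ is $\bx$ rounded down to the grid. Then every optimal solution of the variant satisfies \eqref{eq:main} with denominators $L^h_t-\epsilon^h_t$, and also satisfies \eqref{eq:source}.
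\end{proposition}

\section{Applications}\label{sec:app}
In both models considered by \citet{Pham}, $a_t=0$ and $h^t_i(x)=\exp(\eta_{ti}x+\kappa_{ti})$. Under Assumption~\ref{as:2}, the constants of Theorem~\ref{thm:main} can be read off the data.

\subsection{Facility Location and Cost Optimization}
Here $b_t>0$ is the attraction of the competitors and $g^t_i=Q_th^t_i$, where $Q_t\ge0$ is the share of segment $t$. We may take $L^h_t=b_t$, $M_t=Q_t$ and $\epsilon^g_t=Q_t\epsilon^h_t$. The loss in captured demand is at most $\sum_t(\epsilon+4Q_t\epsilon^h_t)/b_t$.

\subsection{Assortment and Price Optimization}
Here $b_t=1$, $g^t_i(x)=xh^t_i(x)$ and prices are nonnegative. We may take $L^h_t=1$ and $M_t=\max_iu_i$. The loss in revenue is at most $T\epsilon+2\sum_t(\epsilon^g_t+\epsilon^h_t\max_iu_i)$.

\section{Numerical Examples}\label{sec:examples}
Both examples have $T=m=1$, $a_1=0$ and $b_1=1$, and satisfy Assumptions~\ref{as:1} and~\ref{as:2}.

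\paragraph{Failure of \eqref{eq:source} on a coarse grid.}
Let $\cZ=\{0,1\}\times[0,1]$, $K=\alpha=1$, $[L_1,U_1]=[0,1]$, $\epsilon\le1$ and
\[
g^1_1(x)=h^1_1(x)=\max\{0,\,1-50|x-\tfrac12|\}.
\]
Then $\cF(y,x)=1/(1+yh^1_1(x))$ has minimum $1/2$. As $h^1_1$ vanishes at both grid points, $\widehat u^1=\widehat h^1=1$. Setting all variables to zero is therefore optimal for \eqref{prob:MICP}, and the gap is $1/2$. However, with $L^h_1=U^u_1=1$, $U^h_1=2$, $\epsilon^h_1=50$ and $\epsilon^u_1=100$, the right-hand side of \eqref{eq:source} is at most $1008/2499<1/2$.

\paragraph{Sharpness of the factor $2$ in \eqref{eq:main}.}
Let $[l_1,u_1]=[0,3]$, $K=3$, $\alpha=2$, $h^1_1=0$ and $g^1_1(x)=|x-1|-1$, and impose $x\le3-\sigma$ with $0<\sigma<1$. The denominator is constant, and $g^1_1$ takes the values $0,-1,0$ at the feasible grid points $0,1,2$. Hence $y=1$, $\bz=\mathbf0$, $x=1-\sigma$ is part of an optimal solution of \eqref{prob:MICP}. Its value is $\cF=3-\sigma$, while the minimum is $\cF(1,3-\sigma)=1+\sigma$. The gap is $2-2\sigma$ and the bound \eqref{eq:main} is $2+\epsilon$, where $\sigma$ and $\epsilon$ can be arbitrarily small.

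\section{Conclusion}\label{sec:concl}
The guarantee of \citet{Pham} follows from one feasible point and a rounding estimate. The proof uses the optimality of the computed solution only to compare it with that point. Consequently, a feasible solution of \eqref{prob:MICP} that is within $\tau$ of optimal satisfies \eqref{eq:main} with $\tau$ added to the right-hand side.

\begin{thebibliography}{9}

\bibitem[Bose et~al.(2022)]{Bose}
Bose, A., Sinha, A., \& Mai, T. (2022). Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624.

\bibitem[Dinkelbach(1967)]{Dinkelbach}
Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science}, 13(7), 492--498.

\bibitem[Falk and Soland(1969)]{Falk}
Falk, J. E., \& Soland, R. M. (1969). An algorithm for separable nonconvex programming problems. \emph{Management Science}, 15(9), 550--569.

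\bibitem[Geoffrion(1977)]{Geoffrion}
Geoffrion, A. M. (1977). Objective function approximations in mathematical programming. \emph{Mathematical Programming}, 13, 23--37.

\bibitem[McCormick(1976)]{McCormick}
McCormick, G. P. (1976). Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. \emph{Mathematical Programming}, 10, 147--175.

\bibitem[Pham et~al.(n.d.)]{PhamAlt}
Pham, H. G., Duong, N. H., Mai, T., \& Ta, T. A. (n.d.). Near-optimal approaches for binary-continuous sum-of-ratios optimization. Another version of arXiv:2211.02152.

\bibitem[Pham et~al.(2022)]{Pham}
Pham, H. G., Duong, N. H., Mai, T., Ta, T. A., \& H\`a, M. H. (2022). Joint binary-continuous fractional programming: Solution methods and applications. arXiv:2211.02152 (first posted November 2022).

\bibitem[Pham and Mai(2026)]{PhamMai}
Pham, H. G., \& Mai, T. (2026). Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

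\bibitem[Shao et~al.(2025)]{Shao}
Shao, Q., Mai, T., \& Cheng, S.-F. (2025). Constrained pricing in choice-based revenue management. arXiv:2501.01764.

\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{Proofs}\label{appd:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
Under \eqref{ctr:grid}, the $i$-th term of \eqref{eq:hhat} vanishes if $y_i=0$ and telescopes to $h^t_i(\bar x_i(\bz))$ if $y_i=1$, and likewise for $\widehat u^t$. So $\widehat u^t(\by,\bz)$ and $\widehat h^t(\by,\bz)$ are the exact values of $u^t$ and $h^t$ at $(\by,\bar\bx(\bz))$.

Set $z^*_{ik}=1$ if $y^*_i=1$ and $l_i+k\Delta_i\le x^*_i$, and $z^*_{ik}=0$ otherwise. Consider the two solutions and their roundings,
\[
\widehat\bp=(\widehat\by,\widehat\bx),\quad\widehat\bq=(\widehat\by,\bar\bx(\widehat\bz)),\qquad
\bp^*=(\by^*,\bx^*),\quad\bq^*=(\by^*,\bar\bx(\bz^*)).
\]
By Assumption~\ref{as:2}, all four points lie in $\cZ$.

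Since $\cP_t\ge\exp$, the point $\bq^*$, together with $\bz^*$, $n_t=\log u^t(\bq^*)$ and $d_t=\log h^t(\bq^*)$, is feasible for \eqref{prob:MICP}. Its objective value is $\cF(\bq^*)$. Therefore
\begin{equation}\label{eq:compare}
\cF(\widehat\bq)\le\sum_t\frac{e^{\widehat n_t}+\epsilon}{h^t(\widehat\bq)}
\le\sum_te^{\widehat n_t-\widehat d_t}+\sum_t\frac{\epsilon}{L^h_t}
\le\cF(\bq^*)+\sum_t\frac{\epsilon}{L^h_t},
\end{equation}
where the first step uses \eqref{ctr:n} and \eqref{eq:chord}, the second uses \eqref{ctr:d} and $h^t(\widehat\bq)\ge L^h_t$, and the third is optimality.

Now let $(\bp,\bq)$ be either $(\widehat\bp,\widehat\bq)$ or $(\bp^*,\bq^*)$. The two points share their binary part $\by$, and their coordinates $x_i$ differ by at most $\Delta_i$ wherever $y_i=1$. As $g^t(\bp)=f_t(\bp)h^t(\bp)$, Assumption~\ref{as:1} gives
\begin{equation}\label{eq:round}
|f_t(\bq)-f_t(\bp)|
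=\frac{\big|g^t(\bq)-g^t(\bp)-f_t(\bp)\big(h^t(\bq)-h^t(\bp)\big)\big|}{h^t(\bq)}
\le\frac{\epsilon^g_t+M_t\epsilon^h_t}{L^h_t}.
\end{equation}
Since $\cF=T\alpha-\sum_tf_t$, applying \eqref{eq:round} at both ends of \eqref{eq:compare} yields the upper bound in \eqref{eq:main}. The lower bound holds because $\widehat\bp\in\cZ$. \qed

\subsection{Proof of Corollary~\ref{cor:source}}
Since $f_t=\alpha-u^t/h^t$, we may take $M_t=\alpha+U^u_t/L^h_t$. As $L^h_t\le U^h_t$, the $t$-th numerator in \eqref{eq:main} is then
\begin{equation}\label{eq:numerator}
\epsilon+2\epsilon^u_t+2U^u_t\epsilon^h_t/L^h_t\le2W_t/L^h_t,
\end{equation}
which proves the first claim. The others follow because $|(L^h_t)^2-(\epsilon^h_t)^2|$ is at most $2(L^h_t)^2$ when $\epsilon^h_t\le\sqrt3\,L^h_t$, and at most $(L^h_t)^2$ when $\epsilon^h_t<L^h_t$. \qed

\subsection{Proof of Proposition~\ref{prop:variant}}
In the variant, $\widehat u^t$ and $\widehat h^t$ telescope as before. Follow the proof of Theorem~\ref{thm:main}, but set $z^*_{ik}=1$ exactly when $l_i+k\Delta_i\le x^*_i$. By the hypothesis on $[L_t,U_t]$, the point $(\by^*,\bx^*,\bz^*)$ with $n_t=\log u^t(\bq^*)$ and $d_t=\log h^t(\bq^*)$ is feasible, with value $\cF(\bq^*)$. Here, although $\bq^*$ and $\widehat\bq$ may lie outside $\cZ$, both pairs $(\bp,\bq)$ satisfy
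\[
h^t(\bq)\ge h^t(\bp)-\epsilon^h_t\ge L^h_t-\epsilon^h_t>0.
\]
The bound $M_t$ is used only at $\bp\in\cZ$. Hence \eqref{eq:compare}, \eqref{eq:round} and \eqref{eq:main} hold with denominators $L^h_t-\epsilon^h_t$. Finally, \eqref{eq:source} follows from \eqref{eq:numerator} and $(L^h_t)^2-(\epsilon^h_t)^2\le2L^h_t(L^h_t-\epsilon^h_t)$. \qed

\end{document}
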